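\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cos}{Cos}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{priorwork}{Prior work}
\newtheorem*{ourresult}{Our result}

\title{Stable initialization at every input:\\ polynomial Lipschitz constants for uniform-phase sine networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network is initialized once and then evaluated at many inputs.
The stability theorem of Kuang, Chickering, and Lin for sine networks takes these steps in the other order: it fixes an input and averages the Jacobian's Gram matrix over the weights.
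For the same initialization, we bound the largest Jacobian norm over all inputs and all pairs of layers.
With high probability it is polynomial in the depth $L$ whenever $L$ is at most the width $N$, although the input ranges over all of $\R^N$.
At every width and depth, the logarithm of its $L^r$ norm has order exactly $\log 2L+rL/N$ for $4\le r\le 4N$.
The proof continues the network to complex inputs and alternates a mean-value inequality with Gaussian hypercontractivity.
\end{abstract}

\section{Introduction}
An initialization is called stable when the derivatives of the network stay moderate as the depth grows.
Guarantees of this kind usually concern an input chosen before the weights are drawn.
They say little about a continuum of inputs, or about an input or direction chosen after seeing the network.
For those one needs \textbf{worst-case stability}.

We consider $L$ \textbf{hidden layers} of width $N$,
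\begin{equation*}
z_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\sin z_\ell,\qquad 1\le \ell\le L .
\end{equation*}
With $\Cos z=\operatorname{diag}(\cos z)$ and $\|\cdot\|$ the operator norm, put
\begin{align*}
J_{s,t}&=\frac{\partial x_t}{\partial x_s}=\Cos z_t\,W_t\cdots\Cos z_{s+1}\,W_{s+1}, &&\text{the \textbf{interlayer Jacobian}, and}\\
\Lambda&=\max_{0\le s\le t\le L}\ \sup_{x_s\in\R^N}\|J_{s,t}\|, &&\text{the \textbf{worst-case gain}.}
\end{align*}
Thus $\Lambda$ is the largest global Lipschitz constant of any block of layers.
Throughout, the parameters have the law proposed by Kuang, Chickering, and Lin \cite{KCL} (henceforth KCL26).

\begin{definition}[KCL26]
Under the \emph{uniform-phase} initialization, all parameters are independent, each weight is $\mathcal N(0,2/N)$, and each bias is uniform on $[0,2\pi]$.
\end{definition}

\paragraph{Average case}
The main theorem of KCL26 states that, for each fixed input,
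\begin{equation}\label{eq:KCL}
\E J_{s,t}^\intercal J_{s,t}=\E J_{s,t}J_{s,t}^\intercal=I .
\end{equation}
As its authors point out, this controls the average squared singular value and leaves the shape of the spectrum undetermined.
It also allows every realized network to have inputs at which the gradient is exponentially large.

\paragraph{Worst case}
Two standard arguments fail to rule this out.
\begin{enumerate}
\item Multiplying the norms of the layers gives about $(2\sqrt2)^L$.
\item At one input and in one direction, a gain of $e^a$ has probability about $\exp(-cNa^2/L)$. A net of the activation cube has at least $e^{cN}$ points, so a union bound cannot go below $a\asymp\sqrt L$. Moreover, the required mesh depends on the Lipschitz constant being estimated.
\end{enumerate}

\subsection{Summary of our method}
Our main result, Theorem~\ref{thm:main}, gives absolute constants $c,C>0$ such that
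\begin{equation*}
\Prob\big(\Lambda\le(2L)^C\big)\ge1-\exp\Big(-\frac NL\log^2 2L\Big)\qquad\text{whenever }L\le N,
\end{equation*}
and, for \emph{all} $N$ and $L$ and $4\le r\le4N$,
\begin{equation*}
(2L)^c\,e^{crL/N}\le(\E\Lambda^r)^{1/r}\le(2L)^C\,e^{CrL/N}.
\end{equation*}

Sine is entire, so the trajectories of complex inputs form a complex manifold.
The gain at one trajectory is bounded by its integral over nearby ones, and uniform phases let us estimate the volume element.
This replaces the supremum over inputs by a moment of order proportional to $N$.
We then lower the order of the moment by repeating the following step.
\begin{quote}
Within about $n$ layers, a trajectory comes within a small multiple of $\sqrt{N/n}$ of a reference trajectory.
At that point, a moment of order proportional to $N/n$ can be exchanged for one of half that order, at the price of a constant factor.
\end{quote}
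After $\log_2L$ exchanges the order is about $N/L$, which is low enough for a fixed-input estimate.
The accumulated price is a power of $L$.

\subsection{Contributions}
We extend the non-explosion guarantee of \eqref{eq:KCL} from one input to all inputs, from the average singular value to the largest, and from a second moment to a tail bound.
No hypothesis is added.
Matching lower bounds show that both the polynomial factor and the factor $e^{\Theta(rL/N)}$ must appear.
For input sets of small metric entropy, we also remove the expectation from the identity for $J^\intercal J$, with a two-sided error bound (Corollary~\ref{cor}).

\subsection{Related work}
\paragraph{Jacobians at a fixed input}
Pennington, Schoenholz, and Ganguli \cite{PSG} computed, at infinite width, that the largest squared singular value of a critical Gaussian network grows linearly in depth.
Hanin and Nica \cite{HN} identified log-normal fluctuations governed by $L/N$.
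Recent initializations tune the finite-width Lyapunov exponent \cite{KSK,Caesar}.
The slow merging of two trajectories at criticality is familiar from mean-field theory \cite{HDR}; Lemma~\ref{lem:return} is a complex, finite-width version.

\paragraph{Lipschitz constants of random networks}
For ReLU networks with input dimension $d$, Geuchen et al.\ \cite{GSTV} allow $d$ comparable to $N$, with an upper bound exponential in $L$.
For zero biases, the exponential is removed by Buchanan, Gilboa, and Wright \cite{BGW} when $N\gtrsim d^4L$ up to logarithms, and Dirksen et al.\ \cite{DFGSV} obtain sharp bounds when $N\gtrsim dL^6\log(eL)$.
Dick, Feischl, and Zehetgruber \cite{DFZ} treat sufficiently wide tanh networks on a cube.
These results concern other activations.
We know of no published polynomial bound for a critical Gaussian network with a fixed nonlinear activation and $d=N$.

\paragraph{Complex-analytic tools}
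The idea of applying Lelong's volume bound \cite{Lelong} to a graph of trajectories is due to Gromov \cite{Gromov}, who used it to bound topological entropy.
We use its weighted form \cite{MS}, together with Nelson's hypercontractivity \cite{Nelson}.
Following exterior powers through a random product is standard; see, for example, \cite{HP}.

\section{Worst-case theory for hidden layers}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for an $L^p$ norm.
The positive constants $c,C$ are absolute and may change between occurrences.
The vectors $\xi,\xi'$ are independent, with density $\pi^{-N}e^{-|\xi|^2}$ on $\CC^N$.
Besides standard Gaussian concentration and singular value bounds, we use two classical results.

\begin{priorwork}[Mean-value inequality, \cite{Lelong,MS}]
Let $\mathcal M\subset\CC^m$ be a closed complex submanifold of dimension $N$ through $0$, and let $\varphi\ge0$ be continuous and plurisubharmonic on $\mathcal M$.
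Then $\int_{\mathcal M\cap B(0,r)}\varphi\,d\mathrm{vol}\ge\varphi(0)\pi^Nr^{2N}/N!$ for all $r>0$.
\end{priorwork}
This is the mean-value inequality for subharmonic functions on a minimal submanifold.
It applies to any positive power of the norm of a holomorphic vector.

\begin{priorwork}[Hypercontractivity, \cite{Nelson}]
Let $1<p<q$. Let $(X_i,Y_i)$ be finitely many independent Gaussian pairs, each with squared correlation at most $(p-1)/(q-1)$.
Then $\|\E[f(Y)\mid X]\|_q\le\|f(Y)\|_p$.
\end{priorwork}

\subsection{Complex trajectories}
Let $\bar x_\ell$ be the trajectory of the input $0$, and let $\theta_\ell=W_\ell\bar x_{\ell-1}+b_\ell \bmod 2\pi$.
A uniform phase stays uniform after an independent shift, which is the key observation of KCL26.
Hence the $\theta_\ell$ are uniform and all the $W_\ell,\theta_\ell$ are independent.
The displacement $y_\ell=x_\ell-\bar x_\ell$ and a tangent vector $v_\ell$ evolve by
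\begin{equation}\label{eq:orbit}
z_\ell=\theta_\ell+W_\ell y_{\ell-1},\qquad y_\ell=\sin z_\ell-\sin\theta_\ell,\qquad v_\ell=A_\ell v_{\ell-1},\qquad A_\ell=\Cos z_\ell\,W_\ell .
\end{equation}
We run \eqref{eq:orbit} from any time $\tau<L$ and any \emph{complex} state $(y_\tau,v_\tau)=(y,v)$.
Put $\sigma_\ell=|\im y_\ell|^2/N$.
For a deterministic starting state and given the earlier layers, the neurons of layer $\ell$ are i.i.d.
For each neuron, $\re z$ is uniform modulo $2\pi$ and independent of $W_\ell$, while $\eta=\im z$ is $\mathcal N(0,2\sigma_{\ell-1})$.
Recall that
\begin{equation*}
|\cos z|^2=\cos^2(\re z)+\sinh^2\eta\le\cosh^2\eta\le1+|\sin z|^2 .
\end{equation*}

A \emph{scale} is an integer $n\in[1,N]$. We always write $H=N/n$ and $\omega_\ell=1+(\ell-\tau)/n$.

\begin{definition}
A starting point $y$ is \emph{$(\tau,n)$-admissible} if its trajectory satisfies
\begin{equation*}
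|y_\tau|^2\le16H,\qquad\sum_{\tau<\ell\le L}\omega_\ell^2\sigma_\ell\le4,\qquad\max_{\tau<\ell\le L}|y_\ell|_\infty\le4\sqrt n .
\end{equation*}
It is \emph{strongly} admissible if these hold with right sides $4H$, $1$, and $3\sqrt n$.
Define
\begin{equation*}
F_{\tau,n}(y,v)=|v_L|\,\one\{y\text{ is admissible}\},\qquad F^\circ_{\tau,n}(y,v)=|v_L|\,\one\{y\text{ is strongly admissible}\}.
\end{equation*}
\end{definition}
On an admissible trajectory, every $\sigma_\ell\le16$ and $\sum_{\ell\ge\tau}\sigma_\ell\le20$.
Fix $\delta=1/300$. We will use the following restart property:
\begin{equation}\label{eq:restart}
\begin{gathered}
\text{if $y$ is $(\tau,n)$-admissible, $\tau+n\le m<L$, and $|y_m|^2\le\delta N/n$,}\\
\text{then $y_m$ is strongly $(m,2n)$-admissible.}
\end{gathered}
\end{equation}
It holds because $1+(\ell-\tau)/n\ge2\big(1+(\ell-m)/(2n)\big)$ and $4\sqrt n\le3\sqrt{2n}$.

\subsection{The volume of the manifold of trajectories}
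\begin{lemma}[Minors of one layer]\label{lem:minor}
Fix $y\in\CC^N$ with $\sigma=|\im y|^2/N\le16$, and let $A=\Cos(\theta+Wy)W$ for one random layer.
Fix $V\in\CC^{N\times k}$ with $V^*V=I$ and a set $R$ of $j\le k$ rows.
Let $Q=\sum_S|\det(AV)_S|^2$, summed over the sets $S\supset R$ of $k$ rows. Then
\begin{equation*}
\|Q\|_2\le3^j\binom kj\binom Nj^{-1}\exp\Big(Ck\sigma+\frac CN-\frac{k^2}{8N}\Big).
\end{equation*}
\end{lemma}
\begin{proof}
The rows of $\sqrt N AV$ are independent copies of $\sqrt2\cos z\;\gamma^\intercal V$, where $\gamma\in\R^N$ is standard Gaussian.
Let $\Pi$ be an orthogonal projection of rank $r$ on $\CC^k$, and set $Y=|\gamma^\intercal V\Pi|^2=\gamma^\intercal\re(V\Pi V^*)\gamma$.
The matrix $\re(V\Pi V^*)$ has trace $r$ and eigenvalues in $[0,1]$.
Hence $\E Y=r$, $\E Y^2\le r(r+2)$, and $\|Y\|_4\le Cr$.
Since $\|\sinh^2\eta\|_2+\|\sinh^4\eta\|_2\le C\sigma$, averaging over $\re z$ and applying Cauchy--Schwarz gives
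\begin{equation}\label{eq:row}
\E\big[2|\cos z|^2Y\big]\le re^{C\sigma},\qquad\E\big[(2|\cos z|^2Y)^2\big]\le\tfrac32r(r+2)e^{C\sigma}.
\end{equation}

The squared modulus of a determinant is the product of the squared distances from each row to the span of the preceding rows.
Suppose $|S\cap S'|=m$, and list the common rows first in both determinants.
Applying \eqref{eq:row} one row at a time,
\begin{equation*}
\E|\det(AV)_S|^2|\det(AV)_{S'}|^2\le e^{Ck\sigma}\frac{(k!)^2}{N^{2k}}\prod_{r=k-m+1}^k\frac32\Big(1+\frac2r\Big)\le e^{Ck\sigma}\frac{(k!)^2}{N^{2k}}\,\kappa_k^m .
\end{equation*}
Here $\kappa_k=\frac32\binom{k+2}2^{1/k}$ is the geometric mean of the factors for $r=1,\dots,k$, of which we used the $m$ smallest.
Note that $\kappa_k\le9/2$ and $\kappa_k\to3/2$.

For independent uniform $S,S'\supset R$, we have $\E\binom{m-j}i\le\binom ki(k/N)^i$.
The binomial theorem then gives $\E\kappa_k^m\le\kappa_k^j\exp((\kappa_k-1)k^2/N)$.
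There are $\binom{N-j}{k-j}$ sets $S$, and
\begin{equation*}
\binom{N-j}{k-j}\frac{k!}{N^k}=\binom kj\binom Nj^{-1}\prod_{i=0}^{k-1}\Big(1-\frac iN\Big)\le\binom kj\binom Nj^{-1}e^{-k(k-1)/(2N)} .
\end{equation*}
Finally, $(\kappa_k-1)k^2-k(k-1)\le C-k^2/4$ because $\kappa_k\to3/2$.
Combine these bounds on $\E Q^2$ and take the square root.
\end{proof}

Let $e_k(G)$ be the $k$th elementary symmetric function of the eigenvalues of $G$.

\begin{lemma}[Minors of a trajectory]\label{lem:volume}
Let $G(y)=\sum_{\ell>\tau}\omega_\ell^2J_{\tau,\ell}^*J_{\tau,\ell}$, evaluated along the trajectory of $y$.
For every fixed $y$ and $1\le k\le N$,
\begin{equation*}
\big\|e_k(G(y))\,\one\{y\text{ is }(\tau,n)\text{-admissible}\}\big\|_2\le e^{C(H+L/N)}\,(CN^2/k^2)^k .
\end{equation*}
\end{lemma}
\begin{proof}
Shift time so that $\tau=0$, and stack the matrices $J_{0,\ell}$ vertically.
A $k\times k$ minor of the stack is specified by a column set $S$ and row sets $R_\ell$ whose sizes $j_\ell$ sum to $k$.
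By Cauchy--Binet, $e_k(G)$ is the sum of the squared moduli of these minors, weighted by $\prod_\ell\omega_\ell^{2j_\ell}$.

Fix one minor and put $k_\ell=\sum_{i\ge\ell}j_i$.
Let $\alpha_0$ be the wedge product of the basis vectors in $S$, and let $\alpha_\ell=\iota_{R_\ell}(\wedge^{k_\ell}A_\ell)\alpha_{\ell-1}$, where $\iota_R$ is contraction with the coordinate functionals in $R$.
The last $\alpha_\ell$ is the minor, up to sign.
Linear maps and contractions preserve decomposability.
So, if $\alpha_{\ell-1}\ne0$ and $k_\ell\ge1$, the ratio $|\alpha_\ell|^2/|\alpha_{\ell-1}|^2$ is, given the earlier layers, a variable $Q$ as in Lemma~\ref{lem:minor} with parameters $(k_\ell,j_\ell)$.

Divide each ratio by the predictable factor $e^{Ck\sigma_{\ell-1}}$ and condition successively.
On admissible trajectories these factors multiply to at most $C^k$.
Now sum over minors using Minkowski's inequality.
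The $\binom N{j_\ell}$ choices of $R_\ell$ cancel the inverse binomial coefficient in Lemma~\ref{lem:minor}, and $\prod_\ell\binom{k_\ell}{j_\ell}=k!/\prod_\ell j_\ell!$.
The norm in question is therefore at most
\begin{equation}\label{eq:multi}
\binom NkC^ke^{CL/N}\sum_{(j_\ell)}\frac{k!}{\prod_\ell j_\ell!}\prod_\ell\omega_\ell^{2j_\ell}e^{-k_\ell^2/(8N)} .
\end{equation}

Let $a=\min(n,N/k)\ge1$ and $\lambda_\ell=4/(\ell+a)$.
Using $k_\ell^2/(8N)\ge\lambda_\ell k_\ell-2N\lambda_\ell^2$ and the multinomial theorem, we bound the sum in \eqref{eq:multi} by
\begin{equation*}
\exp\Big(2N\sum_\ell\lambda_\ell^2\Big)\Big(\sum_\ell\omega_\ell^2e^{-\lambda_1-\dots-\lambda_\ell}\Big)^k .
\end{equation*}
The first exponent is at most $32N/a\le32(H+k)$.
With $u_\ell=(a+1)/(\ell+a+1)$, we have $e^{-\lambda_1-\dots-\lambda_\ell}\le u_\ell^4$ and $\omega_\ell\le2/u_\ell$.
So the inner sum is at most $4\sum_\ell u_\ell^2\le4(a+1)\le8N/k$.
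The bound $\binom Nk\le(eN/k)^k$ finishes the proof.
\end{proof}

Define the smoothing operator
\begin{equation*}
P_nf(y,v)=\E_{\xi,\xi'}f\big(y+\xi/\sqrt n,\ v+\xi'/\sqrt{\delta N}\big).
\end{equation*}
The next lemma smooths in all $N$ dimensions but pays only for about $H$ of them.

\begin{lemma}[Mean value along trajectories]\label{lem:mean}
There is a random function $U_{\tau,n}:\CC^N\to[0,\infty)$ with $\E U_{\tau,n}(y)^2\le e^{C(H+L/N)}$ for every $y$, such that for every realization and every $\alpha>0$,
\begin{equation*}
(F_{\tau,n}^\circ)^\alpha\le P_n\big(U_{\tau,n}F_{\tau,n}^\alpha\big)\qquad\text{everywhere.}
\end{equation*}
\end{lemma}
\begin{proof}
Fix $v$ and a strongly admissible $y^\circ$, and write $y=y^\circ+\xi/\sqrt n$.
Let $\Delta(\xi)$ be the stack of the vectors $\omega_\ell(y_\ell-y_\ell^\circ)$ for $\ell>\tau$.
It is entire, with $\Delta(0)=0$ and $(\Delta')^*\Delta'=G(y)/n$.
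Define the barrier
\begin{equation*}
\Psi=\sum_i\psi(|\Delta_i|^2/n),\quad\psi(t)=\frac t{1-t},\qquad\quad\Phi=H\chi(\Psi/H),\quad\chi(t)=(1-t)^{-4}-1,
\end{equation*}
on the open set $\Omega$ where all $|\Delta_i|^2<n$ and $\Psi<H$. Set $\Phi=\infty$ elsewhere.
Let $\mathcal L$ denote the complex Hessian and let $\varphi(\xi)=|v_L|^\alpha$. We claim that
\begin{equation}\label{eq:lelong}
\varphi(0)\le2\,\E_\xi\Big[\varphi\,e^{-\Phi}\det(I+\mathcal L\Phi)\,\one\{|\xi|^2+\Phi\le2N\}\Big].
\end{equation}

The function $\Phi$ is a power series in the $|\Delta_i|^2$ with nonnegative coefficients and no constant term.
Each partial sum $\Phi_m$ therefore equals $|h|^2$ for an entire map $h$ with $h(0)=0$.
The graph of $h$ has volume element $\det(I+(h')^*h')=\det(I+\mathcal L\Phi_m)$.
The radial weight $e^{-r^2}\one\{r^2\le2N\}$ is a positive mixture of indicators of balls, and $\Prob(|\xi|^2\le2N)\ge1/2$.
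So the mean-value inequality on the graph gives \eqref{eq:lelong} for $\Phi_m$.
The compact sets $\{|\xi|^2+\Phi_m\le2N\}$ decrease to a subset of $\Omega$, hence eventually lie in $\Omega$.
There $\Phi_m\to\Phi$ locally uniformly with all derivatives, and \eqref{eq:lelong} follows.

On the event in \eqref{eq:lelong}, we have $|y-y^\circ|^2\le2H$, $|\Delta|^2\le n\Psi<N$, and $|\Delta|_\infty<\sqrt n$.
By the triangle inequality, $y$ is admissible.

It remains to bound the determinant.
Since $\Psi$ is a sum of squared moduli of holomorphic functions, Cauchy--Schwarz gives $(\partial\Psi)^*\partial\Psi\preceq\Psi\,\mathcal L\Psi$.
With $t=\Psi/H$ and $\chi=\chi(t)$, it follows that
\begin{equation*}
\mathcal L\Phi\preceq(\chi'+t\chi'')\,\mathcal L\Psi\preceq20(1+\chi)^{3/2}\mathcal L\Psi .
\end{equation*}
Moreover, $\mathcal L\Psi=n^{-1}(\Delta')^*\operatorname{diag}(w_i)\Delta'$, where $w_i=(1+t_i)/(1-t_i)^3\le e^{4\psi(t_i)}$ and $t_i=|\Delta_i|^2/n$.
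A product of $w_i$ over distinct indices is at most $e^{4\Psi}\le e^{4H}$.
Cauchy--Binet thus gives $e_k(\mathcal L\Psi)\le e^{4H}n^{-2k}e_k(G)$.
Maximizing over $\chi$ gives $(1+\chi)^{3k/2}e^{-H\chi}\le e^H(k/H)^{3k/2}$, with $0^0=1$.
Expanding the determinant in \eqref{eq:lelong}, we obtain $\varphi(0)\le\E_\xi[U(y)F_{\tau,n}(y,v)^\alpha]$ with
\begin{equation*}
U(y)=2e^{5H}\,\one\{y\text{ is admissible}\}\sum_{k=0}^N\Big(\frac{20}{n^2}\Big)^k\Big(\frac kH\Big)^{3k/2}e_k(G(y)).
\end{equation*}
This function does not depend on $y^\circ$, $v$, or $\alpha$.
Since $F_{\tau,n}(y,v)^\alpha$ is plurisubharmonic in $v$, averaging over $\xi'$ can only increase it.
Finally, Lemma~\ref{lem:volume} yields
\begin{equation*}
\|U(y)\|_2\le e^{C(H+L/N)}\Big(1+\sum_{k\ge1}(CH/k)^{k/2}\Big)\le e^{C(H+L/N)},
\end{equation*}
where we used $(a/k)^{k/2}\le2^{-k}e^{a}$ for $a>0$.
\end{proof}

\subsection{Lowering the order of a moment}
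\begin{lemma}[Averaging over rotations]\label{lem:rotate}
Let $N\ge4$, and let $O$ be a Haar-distributed real orthogonal $N\times N$ matrix.
For each scale $n$ there is a deterministic probability measure $\mu_n$ on $\CC^N\times\CC^N$, with $\int|v|^qd\mu_n\le C^q$ for $0<q\le N$, such that for all $f\ge0$ and $|v|=1$,
\begin{align}
\big(\E_O[P_nf(Oy,Ov)^{12}]\big)^{1/12}&\le n^Ce^{CH}\|f\|_{L^{3/2}(\mu_n)}&&\text{if }|y|^2\le2\delta H,\label{eq:boost}\\
P_1f(y,v)&\le e^{CN}\|f\|_{L^{3/2}(\mu_1)}&&\text{if }|y|^2\le4N.\label{eq:first}
\end{align}
\end{lemma}
\begin{proof}
Identify $(y,v)$ with the real $N\times4$ matrix
\begin{equation*}
w=\big(\sqrt{2n}\re y,\ \sqrt{2n}\im y,\ \sqrt{2\delta N}\re v,\ \sqrt{2\delta N}\im v\big).
\end{equation*}
Let $\Gamma,\Gamma'$ be independent standard Gaussian $N\times4$ matrices, so that $P_nf(w)=\E f(w+\Gamma')$.
Choose an $n^{-1/2}$-net of $\{B\in\R^{4\times4}:|B|\le1/7\}$ that contains $0$ and has at most $Cn^8$ elements.
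Let $\mu_n$ be the law of $\Gamma B+\Gamma'$ with $B$ uniform on the net.
The bound on $\int|v|^qd\mu_n$ is the usual Gaussian moment estimate.

H\"older's inequality applied to a Gaussian likelihood ratio gives, for $p>1$,
\begin{equation}\label{eq:shift}
P_nf(w)\le\exp\Big(\frac{|w-w'|^2}{2(p-1)}\Big)\big(P_n(f^p)(w')\big)^{1/p}.
\end{equation}
Taking $w'=0$ and $p=3/2$ proves \eqref{eq:first}.

In \eqref{eq:boost} we have $|w|^2\le6\delta N\le N/49$.
So $Ow$ has the law of $\sqrt N\,VB_0$, where $V$ is a uniform orthonormal $4$-frame and $|B_0|\le1/7$.
Let $B$ be a nearest net point to $B_0$.
Realize $V$ through the polar decomposition $\Gamma=VR$.
Then $R$ is independent of $V$, and $\|R-\sqrt NI\|\le C$ with probability at least $1/2$.
On that event, $|\sqrt NVB_0-\Gamma B|\le\sqrt H+C$.
By \eqref{eq:shift} with $p=5/4$, the left side of \eqref{eq:boost} is at most
\begin{equation*}
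e^{CH}\big\|P_n(f^{5/4})(\Gamma B)\big\|_{48/5}^{4/5}.
\end{equation*}
In the singular bases of $B$, the entries of $\Gamma$ and $\Gamma B+\Gamma'$ form independent pairs with squared correlations at most $1/49$.
Since $1/49<1/43=(\frac65-1)/(\frac{48}5-1)$, hypercontractivity bounds the display by $e^{CH}\|f(\Gamma B+\Gamma')\|_{3/2}$.
The law of $\Gamma B+\Gamma'$ is at most $Cn^8\mu_n$, which proves \eqref{eq:boost}.
\end{proof}

To use \eqref{eq:boost}, we wait for the trajectory to become small. Put
\begin{equation*}
T=\min\big(\{\ell\in[\tau+n,L]:|y_\ell|^2\le\delta H\}\cup\{L\}\big).
\end{equation*}
Let $\mathcal A_m$ be the event that the $(\tau,n)$-admissibility conditions hold with $L$ replaced by $m$.
It is implied by admissibility and depends only on the layers up to $m$.

\begin{lemma}[Gain before the return time]\label{lem:return}
There is an absolute $\varepsilon\in(0,1/4]$ such that, with $q=\varepsilon H$, for every fixed starting state with $|v|=1$ and every $\tau<m\le L$,
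\begin{equation*}
\E\big[|v_m|^q;\mathcal A_m\big]\le e^{Cq+CLq^2/N},\qquad\E\big[|v_m|^q;\mathcal A_m,\ T=m\big]\le e^{CH}.
\end{equation*}
\end{lemma}
\begin{proof}
Shift time so that $\tau=0$, and let $\rho_\ell=|y_\ell|^2/N$.
Condition on the layers before $\ell$, and suppose $\sigma=\sigma_{\ell-1}\le16$. Write $\rho=\rho_{\ell-1}\ge\sigma$.
A vector $y_\ell$ or $v_\ell$ that vanishes stays zero, so we set the corresponding ratios below to zero in that case.

Each of the ratios $|v_\ell|^2/|v_{\ell-1}|^2$ and $\rho_\ell/\rho_{\ell-1}$ is an average of $N$ independent copies of a variable $X$ with
\begin{equation*}
0\le X\le2|g|^2\cosh^2\eta,
\end{equation*}
where $(\re g,\im g)$ is centered Gaussian and $\E|g|^2=1$.
For the first ratio, $\E X\le1+C\sigma$ by \eqref{eq:row}.
For the second, $\rho X=|\sin(\theta+a+i\eta)-\sin\theta|^2$ with $a\sim\mathcal N(0,2(\rho-\sigma))$.
Its average over $\theta$ is
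\begin{equation*}
\cosh^2\eta-\cos a\cosh\eta=(1-\cos a)+(\cosh\eta-1)\cosh\eta+(\cosh\eta-1)(1-\cos a).
\end{equation*}
The three terms have expectations at most $1-e^{-\rho}(1+\sigma)$, $\sigma+C\sigma^2$, and $C\sigma\rho$. Therefore
\begin{equation*}
\E X\le(1-e^{-\rho})/\rho+C\sigma\le1-\min(\rho,1)/3+C\sigma .
\end{equation*}

On $\{|y_\ell|_\infty\le4\sqrt n\}$, every neuron has $\cosh^2\eta\le26n$, so we may replace $X$ by $\tilde X=X\one\{\cosh^2\eta\le26n\}$.
If $0<p\le H/416$, then $p\tilde X/N\le|g|^2/8$, and Cauchy--Schwarz gives $\E\tilde X^2e^{p\tilde X/N}\le C$.
Hence $\E e^{p\tilde X/N}\le\exp(p\E X/N+Cp^2/N^2)$.
Using $x^p\le e^{p(x-1)}$, we find that either ratio satisfies
\begin{equation}\label{eq:ratio}
\E\big[(\text{ratio})^p;\ |y_\ell|_\infty\le4\sqrt n\big]\le\exp\big(p(\E X-1)+Cp^2/N\big).
\end{equation}
Divide by the predictable factors, condition successively, and use $\sum\sigma_\ell\le20$ on $\mathcal A_m$. For the first ratio this gives
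\begin{equation}\label{eq:gain}
\E\big[|v_m|^{2p};\mathcal A_m\big]\le e^{Cp+Cmp^2/N},
\end{equation}
which implies the first assertion.

Suppose $m>n$. On $\mathcal A_m\cap\{T=m\}$, we have $\rho_\ell>\delta/n$ for $n\le\ell\le m-1$, and in particular $\rho_{m-1}/\rho_0\ge\delta/16$.
Iterating \eqref{eq:ratio} for the second ratio and applying Markov's inequality,
\begin{equation*}
\Prob(\mathcal A_m,T=m)\le\exp\Big(Cp+\frac{Cmp^2}N-\frac{p\delta(m-1-n)}{3n}\Big).
\end{equation*}
With $p$ a small absolute multiple of $H$, this is at most $e^{CH-cHm/n}$.
The same bound is trivial for $m\le n$.
By Cauchy--Schwarz and \eqref{eq:gain} with $p=q$,
\begin{equation*}
\E\big[|v_m|^q;\mathcal A_m,T=m\big]\le\exp\big(CH+(C\varepsilon^2-c/2)Hm/n\big).
\end{equation*}
None of these constants depends on $\varepsilon\le1/416$. Choose $\varepsilon$ so that $C\varepsilon^2\le c/2$.
\end{proof}

\subsection{The main theorem}
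We now apply these lemmas at successive dyadic scales.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold under the uniform-phase initialization, for all $N,L\ge1$.
For every $\beta\ge0$, with probability at least $1-e^{-\beta}$,
\begin{equation}\label{eq:tail}
\Lambda=\max_{0\le s\le t\le L}\ \sup_{x_s\in\R^N}\Big\|\frac{\partial x_t}{\partial x_s}\Big\|\le(2L)^C\exp\Big(C\frac LN+C\sqrt{\frac{\beta L}N}\Big).
\end{equation}
For every $4\le r\le4N$,
\begin{equation}\label{eq:moments}
(2L)^c\,e^{crL/N}\le(\E\Lambda^r)^{1/r}\le(2L)^C\,e^{CrL/N}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of the tail bound \eqref{eq:tail}]
Put $b=\log2L+L/N+\beta$. We show that, with probability at least $1-e^{-\beta}$,
\begin{equation}\label{eq:goal}
\log\sup_{x_0}\|J_{0,L}\|\le C\log2L+C\sqrt{bL/N}.
\end{equation}
This suffices. Each block of layers is itself a uniform-phase network, so we can apply \eqref{eq:goal} to every block with $\beta+2\log2L$ in place of $\beta$, and then use $\sqrt{(L/N)\log2L}\le L/N+\log2L$.

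Let $\bar q=\sqrt{bN/L}\ge1$.
If $\bar q>\varepsilon N$, then $L\le C\sqrt{bL/N}$.
Gaussian concentration gives $\sum_\ell\|W_\ell\|\le2\sqrt2L+2\sqrt{\beta L/N}$ with probability at least $1-e^{-\beta}$, and \eqref{eq:goal} follows.
The same argument covers $L=1$.
Assume from now on that $L\ge2$ and $\bar q\le\varepsilon N$, so that $N\ge4$.

Set $q_n=\varepsilon N/n$, and let $n_*$ be the largest power of two with $n_*\le L$ and $q_{n_*}\ge\bar q$. Then
\begin{equation}\label{eq:last}
\bar q\le q_{n_*}\le2\max(\bar q,N/L).
\end{equation}
For $n\in\{1,2,4,\dots,n_*\}$, define the random variable
\begin{equation*}
Z_n=\max\Big(1,\ \max_{1\le\tau<L}\|F_{\tau,n}\|_{L^{q_n}(\mu_n)}\Big).
\end{equation*}
Below we apply Markov's inequality at most $CL^3$ times, each time with the factor $M=(2L)^{C_0}e^\beta\le e^{Cb}$.
For $C_0$ large, all these applications succeed together with probability at least $1-e^{-\beta}/2$, and we work on that event.
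In particular, Lemma~\ref{lem:mean} gives, for all $\tau$ and $n$,
\begin{equation}\label{eq:U}
\|U_{\tau,n}\|_{L^2(\mu_n)}\le e^{C(N/n+b)}.
\end{equation}

\emph{From one scale to the next.}
Fix $\tau$ and $n<n_*$, and write $q=q_n$. For trajectories started at time $\tau$, define
\begin{equation*}
a_m=\int\one\{\mathcal A_m,T=m\}\,|v_m|^q\,d\mu_n,\qquad
I_m(O)=\int\one\{\mathcal A_m,T=m\}\,F^\circ_{m,2n}(Oy_m,Ov_m)^q\,d\mu_n .
\end{equation*}
By the restart property \eqref{eq:restart},
\begin{equation}\label{eq:split}
\int F_{\tau,n}^q\,d\mu_n\le a_L+\sum_{\tau+n\le m<L}I_m(\mathrm{Id}).
\end{equation}
Lemma~\ref{lem:return}, the bound on $\int|v|^qd\mu_n$, and Markov's inequality give $a_m\le Me^{CH}$.

Replacing $W_{m+1}$ by $W_{m+1}O$, with all the $\theta_\ell$ unchanged, preserves the law of the system \eqref{eq:orbit}.
It turns $I_m(\mathrm{Id})$ into $I_m(O)$ and leaves the Haar average $\bar I_m=\E_OI_m(O)$ unchanged.
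Markov's inequality in $O$ alone therefore shows that
\begin{equation*}
\Prob\big(I_m(\mathrm{Id})>M\bar I_m\big)=\Prob\big(I_m(O)>M\bar I_m\big)\le1/M .
\end{equation*}

To bound $\bar I_m$, take $|y|^2\le\delta N/n$ and $|v|=1$.
Apply Lemma~\ref{lem:mean} with $\alpha=q/12$ and then \eqref{eq:boost}, both at scale $2n$:
\begin{align*}
\E_OF^\circ_{m,2n}(Oy,Ov)^q
&\le n^Ce^{CH}\big\|U_{m,2n}F_{m,2n}^{q/12}\big\|_{L^{3/2}(\mu_{2n})}^{12}\\
&\le n^Ce^{CH}\|U_{m,2n}\|_{L^2(\mu_{2n})}^{12}\|F_{m,2n}\|_{L^{q/2}(\mu_{2n})}^q\tag{H\"older, $\tfrac23=\tfrac12+\tfrac16$}\\
&\le e^{C(H+b)}Z_{2n}^q.\tag{by \eqref{eq:U} and $n\le L$}
\end{align*}
By homogeneity in $v$, we get $\bar I_m\le a_me^{C(H+b)}Z_{2n}^q$.
Substitute into \eqref{eq:split} and take $q$th roots. Since $H/q=1/\varepsilon$,
\begin{equation}\label{eq:step}
\log Z_n\le C+Cb/q_n+\log Z_{2n}.
\end{equation}

\emph{The last scale.}
The first assertion of Lemma~\ref{lem:return} and Markov's inequality give
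\begin{equation}\label{eq:end}
\log Z_{n_*}\le C+Cb/q_{n_*}+CLq_{n_*}/N .
\end{equation}

\emph{The first scale.}
For any real input, $y_\ell\in[-2,2]^N$ for all $\ell\ge1$, so $y_1$ is strongly $(1,1)$-admissible.
Apply Lemma~\ref{lem:mean} with $\alpha=q_1/6$, followed by \eqref{eq:first}, H\"older's inequality, and \eqref{eq:U}.
For all real inputs and unit vectors $v$ at once, this gives $|J_{1,L}v|^\alpha\le e^{C(N+b)}Z_1^\alpha$. Thus
\begin{equation}\label{eq:begin}
\log\sup_{x_0}\|J_{1,L}\|\le C+Cb/q_1+\log Z_1 .
\end{equation}

There are at most $1+\log_2L$ scales, and $\sum_n1/q_n\le2/\bar q$.
Combining \eqref{eq:step}--\eqref{eq:begin} with \eqref{eq:last},
\begin{equation*}
\log\sup_{x_0}\|J_{1,L}\|\le C\log2L+Cb/\bar q+CL\bar q/N\le C\log2L+C\sqrt{bL/N}.
\end{equation*}
Finally, $\log\|W_1\|\le\|W_1\|\le C+C\sqrt{\beta/N}$ with probability at least $1-e^{-\beta}/2$.
This proves \eqref{eq:goal}.
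\end{proof}

\begin{proof}[Proof of the moment bounds \eqref{eq:moments}]
By \eqref{eq:tail}, $\log\Lambda$ is stochastically dominated by $C(\log2L+L/N+\sqrt{YL/N})$, where $Y$ is a standard exponential variable.
The inequality $Cr\sqrt{YL/N}\le Y/2+C^2r^2L/(2N)$ gives the upper bound.

For the lower bound, fix an input and let $S_\ell=J_{0,\ell}J_{0,\ell}^\intercal$.
The slopes at layer $\ell$ are independent of $W_\ell$ and the earlier layers, and $\E\cos^2z_i\cos^2z_j\ge1/4$ for any two neurons $i,j$ of that layer.
For a fixed symmetric $S$, Wick's formula gives
\begin{equation*}
\E|WSW^\intercal|^2=\tfrac4N\big((N+1)\operatorname{tr}S^2+(\operatorname{tr}S)^2\big).
\end{equation*}
Since $\E\operatorname{tr}S_{\ell-1}=N$ by \eqref{eq:KCL}, we obtain $\E\operatorname{tr}S_\ell^2\ge\E\operatorname{tr}S_{\ell-1}^2+N$.
Hence $\E\Lambda^4\ge N^{-1}\E\operatorname{tr}S_L^2\ge L+1$.

Next, for a fixed real input and a fixed real unit vector $v$, the variable $|J_{s,t}v|^2$ is a product of $t-s$ independent copies of
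\begin{equation}\label{eq:X}
\bar X=\frac1N\sum_{i=1}^N2\cos^2(\vartheta_i)\,g_i^2,
\end{equation}
with independent uniform phases $\vartheta_i$ and standard Gaussians $g_i$.
Let $p=\lfloor r/2\rfloor\in[2,2N]$. Jensen's inequality in the phases gives
\begin{equation*}
\E\bar X^p\ge\E\Big(\frac1N\sum_ig_i^2\Big)^p=\prod_{i=0}^{p-1}\Big(1+\frac{2i}N\Big)\ge e^{p(p-1)/(5N)}.
\end{equation*}
Thus $\|\Lambda\|_r$ is at least both $(L+1)^{1/4}$ and $e^{crL/N}$, hence at least their geometric mean.
\end{proof}

When $L\le N$, taking $\beta=(N/L)\log^22L$ gives the polynomial bound stated in the introduction.
Since $\|J^\intercal\|=\|J\|$, it governs forward perturbations and backpropagated gradients alike.
There can be no positive lower bound on the gain over all inputs: $W_1$ is almost surely invertible, so some input makes $\Cos z_1=0$.

\section{Two-sided stability on small input sets}
In image and audio fitting, the input layer maps a low-dimensional domain into $\R^N$.
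On such sets, the identity $\E|J_{s,t}v|^2=|v|^2$ holds approximately for a single network, at all points together.

\begin{corollary}\label{cor}
There are absolute constants $c,C,C_1>0$ with the following property.
Let $\mathcal S$ be a fixed set of pairs $(x_0,v)\in\R^N\times\R^N$ with $|v|=1$.
Suppose that $\mathcal S$ contains an $N^{-C_1}$-net of at most $e^K$ points, where $\log2N\le K\le cN/L$.
Then, with probability at least $1-1/N$,
\begin{equation*}
\big|v^\intercal J_{s,t}^\intercal J_{s,t}v-1\big|\le C\sqrt{(t-s)K/N}\qquad\text{for all }(x_0,v)\in\mathcal S\text{ and }0\le s<t\le L .
\end{equation*}
\end{corollary}
\begin{proof}
For small $c$, the hypotheses force $N$ to be large and $L\le N$.
By Theorem~\ref{thm:main}, $\Lambda\le N^C$ with probability at least $1-1/(2N)$.
Almost surely $\|W_\ell\|\le\Lambda$, because some $x_{\ell-1}\in\R^N$ gives $z_\ell=0$.
Telescoping over the factors shows that $x_0\mapsto J_{s,t}$ is $L\Lambda^5$-Lipschitz.
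For $C_1$ large, passing to the net therefore changes $|J_{s,t}v|^2$ by at most $1/N$.

In \eqref{eq:X}, $\cos^2\vartheta_i$ has law $\mathrm{Beta}(\frac12,\frac12)$.
This law is dominated in convex order by $\mathrm{Beta}(\frac14,\frac14)$: the means agree, the densities cross twice, and the latter is larger near the endpoints.
The product of independent $\mathrm{Beta}(\frac14,\frac14)$ and $\mathrm{Gamma}(\frac12)$ variables is $\mathrm{Gamma}(\frac14)$.
So $\bar X$ is dominated in convex order by $(4/N)\,\mathrm{Gamma}(N/4)$, and $\E\bar X^{\pm p}\le e^{Cp^2/N}$ for integers $1\le p\le N/8$.

Take $p=\lceil\sqrt{NK/(t-s)}\rceil$.
By Markov's inequality, at each net point,
$\big|\log|J_{s,t}v|^2\big|\le C\sqrt{(t-s)K/N}$ except with probability $2e^{-6K}$.
A union bound over the net and the pairs $(s,t)$ completes the proof, since $(t-s)K/N\le1$.
\end{proof}

For example, let the inputs be the image of the unit ball of $\R^d$ under a map whose Lipschitz constant is polynomial in $N$, and let $v$ range over the unit sphere of a fixed $k$-dimensional subspace.
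Then $K=O((d+k)\log N)$, and the error tends to zero when $N\gg(d+k)L\log N$.

\section{Conclusion}
The uniform-phase initialization was designed to fix an average.
It also controls the worst case: up to depth proportional to the width, with high probability no input and no direction is amplified by more than a power of the depth.
The moment bounds are sharp up to the constants in the exponents.

Our proof does not identify the optimal power, and the constant it produces is large.
It also leaves open the typical size of $\Lambda$ when $L\gg N$, where the moments may be dominated by rare networks.
All statements concern the network at initialization.

\subsection*{AI use statement}
This manuscript, including its proofs, was produced by an AI system. It reports no experiments.

\appendix
\section{Comparison to the average-case analysis of loss gradients}
Let $g$ be the gradient of a loss with respect to $x_L$, and let $2\le\ell\le L$.
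By the chain rule, the gradient with respect to $W_\ell$ is $D_\ell=\Cos z_\ell\,J_{\ell,L}^\intercal\,g\,x_{\ell-1}^\intercal$.

\begin{priorwork}[Appendix A, \cite{KCL}]
At a fixed input, under the heuristic that $g$ is independent of the hidden layers, $\E D_\ell^\intercal D_\ell\approx\frac14|g|^2I$.
\end{priorwork}

This predicts $|D_\ell|\approx\frac12\sqrt N|g|$.
An operator norm bound needs no independence, so Theorem~\ref{thm:main} and $|x_{\ell-1}|\le\sqrt N$ prove the upper half of the prediction up to a polynomial factor.

\begin{ourresult}
Let $L\le N$. With probability at least $1-\exp(-(N/L)\log^22L)$, we have $|D_\ell|\le(2L)^C\sqrt N|g|$ for every $2\le\ell\le L$, every input, and every $g$, however these depend on the network.
\end{ourresult}

\end{document}
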